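# Removing the Latent Dimension from the Anchor Bias–Complexity Frontier via a Known Bellman Pseudometric

Claude

*Autonomous unpublished manuscript*

## Abstract

AnchorQ adapts a frozen policy by searching near $C$ latent anchors. Its theory measures the cost of search within radius $\rho$ by a packing number in a Bellman pseudometric, which can be of order $C(\rho/\varepsilon)^d$ in latent dimension $d$. We ask how far this bound can be improved, for finite-state discounted MDPs with Lipschitz latent actions and a generative model. The answer depends on how accurately the learner knows the pseudometric. If it is known exactly, the packing number can be replaced by a quantity **linear** in $\rho/\varepsilon$, at a cost polynomial in the number of states $S$. With the other parameters fixed and $S\ge3$, the optimal sample complexity is then $\tilde\Theta(\varepsilon^{-3})$ in every latent dimension. This rate survives an additive metric error $c\varepsilon$ for a small constant $c$ depending on $S$ and the discount. For a larger constant, or any fixed multiplicative distortion, the rate is $\tilde\Theta(\varepsilon^{-(d+2)})$ whenever $d\le S-2$.

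## 1 Introduction

AnchorQ (Qi et al., 2026) improves a frozen flow-matching policy by choosing its input noise close to a few anchors. Its analysis describes a bias–complexity frontier. A larger radius $\rho$ makes better actions available, but it also increases $A_\rho$, the number of actions that are pairwise distinguishable in a Bellman pseudometric. The finite-sample guarantee (their Theorem 6) samples every point of a net in this pseudometric. Its cost is proportional to $A_\rho$, for which the available bound is exponential in the latent dimension (their Proposition 7).

The pseudometric is defined by the unknown rewards and transitions, so a small net is side information about the MDP. Some such information is necessary: we give instances with $A_\rho\le12$ that require order $\varepsilon^{-(d+2)}$ samples without it. This leads to the question studied here: *if the learner knows how far apart behaviors are, must it still try every distinct behavior?*

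It need not. A net uses only the fact that certain distances are small, and the large distances also carry information. The Bellman pseudometric is an $\ell_1$ distance, so the reward and transition law of an untried action can be recovered from its distances to a few sampled **landmarks**. For fixed $S$ and discount, order $1/\varepsilon$ landmarks suffice, whatever the dimension of the set of behaviors.

**Contributions.** All results concern $S$ states, a generative model, and discount $\gamma\ge1/2$. Write $H=1/(1-\gamma)$, and let $L$ be the behavioral Lipschitz constant.

- **A frontier linear in the reach.** Given the exact pseudometric, $\tilde O\big(S^7C(1+L\rho H/\varepsilon)H^3/\varepsilon^2\big)$ samples suffice (Theorem 1).
- **Matching lower bounds.** For $S\ge3$, this is optimal up to powers of $S$ and logarithms whenever $C(1+L\rho H/\varepsilon)$ lies between an absolute constant and $H/\varepsilon$. With a distorted pseudometric and $d\le S-2$, the exponent $d$ of Qi et al. cannot be improved (Theorem 2).
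- **A precision threshold.** For fixed $S$ and $2\le d\le S-2$, the exponent of $1/\varepsilon$ changes from $3$ to $d+2$ as the additive metric error moves between two constant multiples of $\varepsilon/H$ (Theorem 3 and Corollary 1).

## 2 Related Work

**Learning over nets and metric action spaces.** With $A$ actions, the minimax sample complexity under a generative model is $\tilde\Theta(SAH^3/\varepsilon^2)$ (Azar et al., 2013; see Zurek and Chen, 2026, for the sharp logarithm). Applied to a net, this improves the horizon factor of Qi et al. but keeps $A_\rho$. Covering and zooming numbers also govern metric bandits and metric reinforcement learning (Kakade et al., 2003; Kleinberg, 2004; Kleinberg et al., 2008; Bubeck et al., 2011). Haußmann et al. (2026) give recent lower bounds for continuous actions. In these works the metric only *bounds* differences in behavior from above. We use the fact that the Bellman pseudometric *equals* them.

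**Behavioral metrics and kernels.** Behavioral metrics for MDPs go back to Ferns et al. (2004). Castro et al. (2023) connect them to kernels to obtain value bounds and embeddings. We use the classical fact that an $\ell_1$ distance is a squared Hilbert distance (Schoenberg, 1938; Deza and Laurent, 1997). A generic kernel-bandit method would not give our rate. Even for one coordinate, the associated space is a first-order Sobolev space, where optimization needs order $\varepsilon^{-4}$ samples (Scarlett et al., 2017).

**Localization from distances.** In Euclidean $\mathbb R^m$, distances to $m+1$ affinely independent landmarks determine a point. Arias-Castro et al. (2020) give perturbation bounds. This fails in $\ell_1$, where every coordinatewise monotone curve is isometric to a segment. Our lower bound for the exact pseudometric uses that failure.

## 3 Landmark Learning over Local Latent Classes

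We first state the problem, then describe the landmark procedure, and then give the guarantees. Complete proofs are in the appendices.

### 3.1 The reach-$\rho$ problem

We use the setting of Theorem 6 of Qi et al. There are $S$ states, latent actions $z\in\mathbb R^d$, mean rewards $r(s,z)$, and transition laws $P(\cdot\mid s,z)$. A call at $(s,z)$ returns a fresh reward in $[0,1]$ and a next state. Put $Q_V=r+\gamma PV$. The Bellman pseudometric is
$$
D_s(z,z'):=\sup_{V\in[0,H]^S}|Q_V(s,z)-Q_V(s,z')|,
$$
and we assume $D_s(z,z')\le L\|z-z'\|_2$ for a known $L>0$.

Known anchors $z_1(s),\dots,z_C(s)$ define $\mathcal Z_\rho(s):=\bigcup_cB_2(z_c(s),\rho)$. Let $A_\rho(u)$ be the largest size of a subset of some $\mathcal Z_\rho(s)$ with all pairwise $D_s$-distances above $u$. Let $V_\rho^\star$ be the optimal value when actions are restricted to $\mathcal Z_\rho(s)$.

Throughout, $\gamma\in[1/2,1)$, $\varepsilon\in(0,1]$ and $\alpha\in(0,1/4]$. A learner may query any latents adaptively. It is **$(\varepsilon,\alpha)$-correct** if, with probability at least $1-\alpha$, it returns a stationary policy $\pi$ with $V^\pi\ge V_\rho^\star-\varepsilon$ at every state. By Proposition 3 of Qi et al., this gives $V^\star-V^\pi\le H\bar\Delta_\rho+\varepsilon$, where
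$$
\bar\Delta_\rho:=\max_s\Big[V^\star(s)-\max_{z\in\mathcal Z_\rho(s)}Q^\star(s,z)\Big]
$$
is the support gap.

Given a behavioral net, their method attains this accuracy with
$$
\tilde O\!\left(S\,A_\rho\!\Big(\frac{\varepsilon}{2H}\Big)\frac{H^7}{\varepsilon^2}\right)\text{ calls},
\qquad
A_\rho\!\Big(\frac{\varepsilon}{2H}\Big)\le C\Big(1+\frac{4L\rho H}{\varepsilon}\Big)^d .
$$
Our upper bounds use instead
$$
W:=\min\left\{C\Big(1+\frac{L\rho H}{\varepsilon}\Big),\ \frac{H^2}{\varepsilon}\right\}.
$$

### 3.2 Landmark selection and decoding

Let $m=S+1$, and define the unknown behavior vector
$$
\phi_s(z):=\Big(r(s,z),\ \tfrac{\gamma H}{2}P(\cdot\mid s,z)\Big)\in[0,\infty)^m .
$$
Lemma 1 shows that $D_s(z,z')=\|\phi_s(z)-\phi_s(z')\|_1$. Fix a state, drop it from the notation, and let $Z$ be a finite set of latents.

Each coordinate is read on a *ruler*, a nondecreasing $(1/w)$-Lipschitz function $\kappa_j:[0,\infty)\to\mathbb R$. A *measurement* of $z$ returns $y\in\mathbb R^m$. It is *valid* if $|y_j-\kappa_j(\phi_j(z))|\le1$ for all $j$.

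For a signed measure $\mu$ on $Z$ of total mass zero, define
$$
\mathcal E(\mu):=-\tfrac12\sum_{z,z'}\mu(z)\mu(z')D(z,z').
$$
A nonempty list of latents $(z_i)$ *resolves* $z$ if there are real weights $a_i$ with
$$
\sum_i a_i=1,\qquad \mathcal E\Big(\delta_z-\sum_i a_i\delta_{z_i}\Big)\le w/4 .
$$
Checking this is a least-squares problem that involves only $D$.

> **Algorithm 1: Landmark decoding**
>
> **Input:** finite set $Z$, distances $D$, width $w$.
>
> 1. **Initialize:** empty lists $\Lambda_{j,b}$ for $j\in[m]$ and $b\in\{0,1\}$.
> 2. **Select:** while there are $z$ and $j$ such that neither $\Lambda_{j,0}$ nor $\Lambda_{j,1}$ resolves $z$, measure $z$. Append it, with its reading $y_j$, to the list $\Lambda_{j,b}$ for which $y_j\in[4b,4b+4)+8\mathbb Z$.
> 3. **Decode:** for each $z$ and $j$, take a list $\Lambda_{j,b}$ that resolves $z$, with weights $a_i$ and readings $y^{(i)}$. Output
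> $$\hat y_j(z):=5+\max\Big\{t\in4b+5+8\mathbb Z:\ \sum_i a_i\mathbf 1\{y^{(i)}>t\}\ge\tfrac12\Big\}.$$

The two lists serve to remove measurement noise. Each list is used only for thresholds that its members avoid. Valid measurements therefore give *exact* binary labels, and the signed weights $a_i$ have no noise to amplify.

### 3.3 Metric precision determines the frontier

**Sample Efficiency: Exact distances remove the latent dimension.**

**Theorem 1 (Linear frontier).** *Given the pseudometrics $D_s$, there is an $(\varepsilon,\alpha)$-correct learner that makes at most*
$$
O\!\left(S^7\,W\,\frac{H^3}{\varepsilon^2}\log^2\frac{SH}{\varepsilon\alpha}\right)
$$
*calls, with an absolute implied constant. The bound also holds with $\min\{W,A_\rho(\varepsilon/H)\}$ in place of $W$.*

This is a bound on samples. Computation ranges over a net, which may still be exponentially large.

**Optimality: The cost under three kinds of side information.** For an integer $k\ge1$ and $\theta\in(0,1]$, put
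$$
K(k,\theta):=\Big(\frac{\theta}{192k}\Big)^k\min\left\{C\Big(1+\frac{L\rho H}{\varepsilon}\Big)^k,\ \Big(\frac H\varepsilon\Big)^k\right\}.
$$

**Theorem 2 (Lower bounds).** *Let $S\ge3$. In each case below, suppose $K\ge16$. There are anchors for which every $(\varepsilon,1/4)$-correct learner makes at least*
$$
\frac{S_0\,K\,H^3}{4608\,\varepsilon^2}
$$
*calls in expectation on some instance.*

*a.* **Exact pseudometric.** *The learner is given $D_s$. Here $K=K(1,1)$ and $S_0=S-2$.*

*b.* **Distorted pseudometric.** *The learner is given a pseudometric $\hat D_s$ with the promise*
$$
\hat D_s\le D_s\le\hat D_s+\min\{\theta\hat D_s,\ 6\varepsilon/H\}.
$$
*Here $K=K(k,\theta)$ and $S_0=S-k-1$, for any $1\le k\le\min\{d,S-2\}$.*

*c.* **No pseudometric.** *The learner is only promised that $A_\rho(\varepsilon/(2H))\le12$. Here $K=K(d,1)$ and $S_0=S-2$.*

*All instances used have known rewards and zero support gap.*

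If $3072\le C(1+L\rho H/\varepsilon)\le H/\varepsilon$, part *a* matches Theorem 1 in $C$, $L\rho$, $H$ and $\varepsilon$ simultaneously, up to logarithms. Above that range, a further gap of at most a factor $H$ remains.

In part *b*, the learner can build behavioral nets at every resolution and still pays the exponent $k$. The improvement in Theorem 1 therefore cannot come from a better analysis of nets.

**Robustness: Precision proportional to $\varepsilon$ suffices.**

**Theorem 3 (Approximate distances).** *Let $c_S:=\frac1{160}(8S+8)^{-(2S+2)}$. Given $\hat D_s$ with $|\hat D_s-D_s|\le c_S\varepsilon/H$, there is an $(\varepsilon,\alpha)$-correct learner that makes*
$$
O_S\!\left(W\,\frac{H^4}{\varepsilon^2}\log\frac{H}{\varepsilon\alpha}\right)
$$
*calls. The implied constant depends only on $S$ and is $S^{O(S)}$.*

**Corollary 1 (Precision threshold).** *Fix $S,d,\gamma,C,L$ and $\rho>0$, with $1\le d\le S-2$, and let $\alpha=1/4$. Suppose the pseudometric is known to additive error $c\varepsilon/H$. As $\varepsilon\to0$, the minimax expected number of calls is*
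$$
\tilde\Theta(\varepsilon^{-3})\quad\text{if }c\le c_S,
\qquad\qquad
\tilde\Theta(\varepsilon^{-(d+2)})\quad\text{if }c\ge6 .
$$
*The second rate also holds if it is known only within a fixed factor $1+\theta$, where $\theta\in(0,1]$.*

*Proof.* The first rate follows from Theorems 2a and 3. The second follows from Theorem 2b with $k=d$, and from tabular learning on a Euclidean net. ∎

## 4 Conclusion

For the finite-state problem studied here, the packing exponent in the AnchorQ frontier is optimal when behavioral distances are known coarsely and $d\le S-2$. Sufficiently accurate distances reduce it to one. Theorem 2c shows that such distances cannot, in the worst case, be learned cheaply from the same samples. Like the theorem they refine, these results concern the idealized local action class and not the implemented barycentric policy.

**Future work.** We have not determined the optimal dependence on $S$, or whether Theorem 3 holds with constants polynomial in $S$. The online problem, without a generative model, is also left open.

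## Appendix A. Exact Distances and the Linear Frontier

### A.1 Technical lemmas

**Lemma 1 ($\ell_1$ form and coordinate covers).**

*a. $D_s(z,z')=\|\phi_s(z)-\phi_s(z')\|_1\le H$.*

*b. The values of each coordinate of $\phi_s$ on $\mathcal Z_\rho(s)$ are covered by at most $2\min\{W,A_\rho(\varepsilon/H)\}$ intervals of length $\varepsilon/H$.*

*Proof.* Let $\Delta r$ and $\Delta P$ be the differences in reward and transition law. The entries of $\Delta P$ sum to zero. As $V$ ranges over $[0,H]^S$, the number $\langle\Delta P,V\rangle$ therefore ranges over the symmetric interval of radius $H\|\Delta P\|_1/2$. Hence
$$
D_s=|\Delta r|+\tfrac{\gamma H}2\|\Delta P\|_1\le1+\gamma H=H.
$$

On each of the $C$ balls, a coordinate varies by at most $2L\rho$. It also always lies in $[0,H/2]$. These two facts give the bound $2W$. A maximal $(\varepsilon/H)$-separated set is an $(\varepsilon/H)$-net, which gives the bound $2A_\rho(\varepsilon/H)$. ∎

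**Lemma 2 (Landmark decoding).** *Let $Z$ be finite, let $\phi:Z\to[0,\infty)^m$, and let $D(z,z')=\|\phi(z)-\phi(z')\|_1\le R$, where $R\ge w$. Suppose each set $\phi_j(Z)$ is covered by $k$ intervals of length $w$.*

*a. Whatever the readings, Algorithm 1 makes at most $36m^3k\log(16R/w)$ measurements.*

*b. If all measurements are valid, then $|\hat y_j(z)-\kappa_j(\phi_j(z))|\le5$ for all $z$ and $j$.*

*Proof.* Define $\Psi(z)\in L^2([m]\times[0,\infty))$ by $\Psi(z)(j,v)=\mathbf 1\{v<\phi_j(z)\}$. Then $\|\Psi(z)-\Psi(z')\|^2=D(z,z')$. Expanding the square gives, for $\mu$ of total mass zero,
$$
\mathcal E(\mu)=\Big\|\sum_z\mu(z)\Psi(z)\Big\|^2. \tag{1}
$$

**Proof of part *a*.** Let $z_0,\dots,z_n$ be one list at any stage, in order of insertion. Put $v_i=\Psi(z_i)-\Psi(z_0)$, and let $G$ be the Gram matrix of $v_1,\dots,v_n$. The earlier entries did not resolve $z_i$. By (1), $v_i$ has squared distance greater than $w/4$ from the span of its predecessors. Thus
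$$
\det G\ge(w/4)^n .
$$

For each coordinate, choose $16mk$ nonnegative grid points such that every $\phi_j(z)$ is within $w/(32m)$ of one of them. Rounding all coordinates to their grids changes $\Psi(z)$ by at most $w/32$ in squared norm. The rounded vectors and $\Psi(z_0)$ span a space of dimension at most $N:=17m^2k$.

By the Eckart–Young theorem, the eigenvalues of $G$ beyond the $N$ largest sum to at most $nw/32$. Also $\operatorname{tr}G\le nR$. If $n\ge2N$, the AM–GM inequality applied to the two groups of eigenvalues gives
$$
(w/4)^n\le(nR/N)^N(w/16)^{n-N}.
$$
With $x=n/N$, this says $x\log4\le\log x+\log(16R/w)$. Since $\log x\le x/e$ and $\log4-1/e>1$, we obtain $n\le N\log(16R/w)$. The same bound holds if $n<2N$, because $\log16>2$. Each measurement adds one entry to one of the $2m$ lists, and the claim follows.

**Proof of part *b*.** Fix $z$, $j$ and a resolving list $\Lambda_{j,b}$. For $t\in4b+5+8\mathbb Z$, let $g_t$ equal $0$ on $(-\infty,t]$, equal $1$ on $[t+2,\infty)$, and be linear in between.

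By validity, every list member satisfies $\kappa_j(\phi_j(z_i))\in[4b-1,4b+5]+8\mathbb Z$. This set avoids $(t,t+2)$, and so
$$
g_t(\kappa_j(\phi_j(z_i)))=\mathbf 1\{y^{(i)}>t\}.
$$

The function $f=g_t\circ\kappa_j$ satisfies $0\le f'\le1/(2w)$ almost everywhere and $\int f'\le1$. Hence $\int(f')^2\le1/(2w)$. Moreover,
$$
f(\phi_j(z))=f(0)+\int_0^\infty f'(v)\Psi(z)(j,v)\,dv .
$$
Write $x=\kappa_j(\phi_j(z))$. Cauchy–Schwarz and (1) now give
$$
\Big|g_t(x)-\sum_i a_i\mathbf 1\{y^{(i)}>t\}\Big|\le\sqrt{\frac1{2w}\cdot\frac w4}<\frac12 .
$$
The sum equals $1$ for very negative $t$ and $0$ for large $t$, so the maximum $t^\star$ in the decoding step exists. At $t^\star$, the inequality implies $g_{t^\star}(x)>0$. At $t^\star+8$, it implies $g_{t^\star+8}(x)<1$. Therefore $t^\star<x<t^\star+10$. ∎

The next lemma is the total-variance bound of Azar et al. (2013). We include its short proof.

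**Lemma 3 (Total variance).** *Let a deterministic stationary policy have transition matrix $P$ and value $V$. Put $\sigma^2=P(V^2)-(PV)^2$, with squares taken entrywise. Then $(I-\gamma P)^{-1}\gamma\sigma\le\sqrt2H^{3/2}$ entrywise.*

*Proof.* Since $\gamma PV=V-r$,
$$
\gamma^2\sigma^2=\gamma^2P(V^2)-(V-r)^2\le-(I-\gamma P)V^2+2H.
$$
The matrix $(I-\gamma P)^{-1}$ is nonnegative with row sums $H$, so $(I-\gamma P)^{-1}\gamma^2\sigma^2\le2H^2$. Apply Cauchy–Schwarz in each row. ∎

### A.2 Proof of Theorem 1

**Step 1: reduction to a finite set.** At each state, take a finite behavioral $\varepsilon/(2H)$-net $Z(s)\subset\mathcal Z_\rho(s)$. A Euclidean $\varepsilon/(2HL)$-net will do. On $[0,H]^S$, the Bellman operators for $Z$ and $\mathcal Z_\rho$ differ by at most $\varepsilon/(2H)$. Their fixed points therefore differ by at most $\varepsilon/2$.

It suffices to build a model $(\hat r,\hat P)$ in which every deterministic stationary policy on the nets satisfies
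$$
\|\hat V^\pi-V^\pi\|_\infty\le\varepsilon/4, \tag{2}
$$
and to return an optimal policy of that model.

**Step 2: measurements.** Set
$$
\lambda=\frac{400SH^{3/2}}\varepsilon,\qquad w=\frac{\sqrt H}{2\lambda}=\frac{\varepsilon}{800SH}.
$$
Read the reward on the ruler $r/w$. Read a transition coordinate $v=\gamma Hp/2$ on the ruler $\lambda\sqrt{p+1/H}$. Its derivative in $v$ is at most $\lambda/(\gamma\sqrt H)\le1/w$.

Run Algorithm 1 at every state. By Lemma 1, Lemma 2 applies with $R=H$ and $k\le1600SW$. The total number of measurements is therefore at most some
$$
J=O\big(S^5W\log(SH/\varepsilon)\big).
$$
For each measurement, make $n=\lceil5\lambda^2\ell\rceil$ fresh calls, where $\ell=\log(2mJ/\alpha)$, and apply the rulers to the empirical means.

By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ an empirical frequency $\bar p$ satisfies
$$
|\bar p-p|\le\sqrt{2p\ell/n}+2\ell/(3n).
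$$
On this event,
$$
\big|\sqrt{\bar p+1/H}-\sqrt{p+1/H}\big|\le|\sqrt{\bar p}-\sqrt p|\le2.1\sqrt{\ell/n}\le1/\lambda.
$$
For the middle inequality, use the bound $|\bar p-p|/\sqrt p$ when $p\ge\ell/n$, and $\sqrt{|\bar p-p|}$ otherwise. With the same probability, Hoeffding's inequality bounds the reward error by $\sqrt{\ell/(2n)}\le w$.

These bounds hold conditionally on the past, so all measurements are valid with probability at least $1-\alpha$. Since $W\le H^2/\varepsilon$, we have $\ell=O(\log(SH/(\varepsilon\alpha)))$. Thus $Jn$ has the claimed order. By Lemma 1b, the count also holds with $\min\{W,A_\rho(\varepsilon/H)\}$.

**Step 3: the estimated model.** Assume that all measurements are valid. For each $(s,z)$, choose $\hat r\in[0,1]$ and a probability vector $\hat P$ whose ruler values are within $5$ of the decoded ones. The true pair is feasible by Lemma 2b. Then
$$
|\hat r-r|\le\frac{5\sqrt H}\lambda,\qquad
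\Big|\sqrt{\hat P_j+1/H}-\sqrt{P_j+1/H}\Big|\le\frac{10}\lambda\le\frac1{\sqrt H}.
$$
It follows that $|\hat P_j-P_j|\le(30/\lambda)\sqrt{P_j+1/H}$.

For $U\in[0,H]^S$, let $\sigma_P(U)$ be its standard deviation under $P$. Center $U$ at $PU$ and apply Cauchy–Schwarz:
$$
|(\hat P-P)U|\le\frac{30}\lambda\sum_j\sqrt{P_j+1/H}\,|U_j-PU|
\le\frac{30\sqrt S}\lambda\Big(\sigma_P(U)+\sqrt{SH}\Big). \tag{3}
$$

**Step 4: uniform policy evaluation.** Fix $\pi$ and put $E=\|\hat V^\pi-V^\pi\|_\infty$. We have
$$
\hat V^\pi-V^\pi=(I-\gamma P^\pi)^{-1}\big[\hat r^\pi-r^\pi+\gamma(\hat P^\pi-P^\pi)\hat V^\pi\big].
$$
Use (3), the inequality $\sigma_P(\hat V^\pi)\le\sigma_P(V^\pi)+E$, and Lemma 3. They give
$$
E\le\frac{5H^{3/2}}\lambda+\frac{30\sqrt S}\lambda\Big(\sqrt2H^{3/2}+HE+\sqrt SH^{3/2}\Big)\le\frac\varepsilon5+\frac E{10}.
$$
Hence $E\le\varepsilon/4$, which is (2). ∎

## Appendix B. Lower Bounds: Proof of Theorem 2

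One construction proves parts *a* and *b*, with $k=\theta=1$ in part *a*. Part *c* is a modification of it.

**Step 1: cells and anchors.** Let $\delta=24\varepsilon/H$. Define $x(z)\in[0,1/k]^k$ by clipping $Lz_j/\sqrt k$ to $[0,1/k]$, for $j\le k$.

Inside $[0,1/k]^k$, place a regular grid of disjoint open cubes of side $2\delta/\theta$, called cells. There are $N=\lfloor\theta/(2k\delta)\rfloor$ cells along each axis. The assumption $K\ge16$ implies $N\ge1$, so
$$
\delta\le\frac{\theta}{2k},\qquad N\ge\frac{\theta H}{96k\varepsilon}.
$$

A ball of radius $\rho$ contains a $k$-dimensional cube of side $\rho/\sqrt k$ with a corner at the anchor. One anchor can therefore reach the centers of a block of cells with
$$
n_0=1+\Big\lfloor\frac{\theta L\rho}{2k\delta}\Big\rfloor\ge\frac\theta{96k}\Big(1+\frac{L\rho H}\varepsilon\Big)
$$
cells along each axis. If $n_0>N$, it reaches every center. Otherwise, assign anchors to disjoint full blocks and use $n_0\lfloor N/n_0\rfloor\ge N/2$.

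In either case, the number of cells whose centers lie in $x(\mathcal Z_\rho)$ is at least $\min\{Cn_0^k,(N/2)^k\}\ge K$. Call these cells *reachable*. Use the same anchors at all states.

**Step 2: the instances.** There is a good absorbing state with reward $1$, a bad absorbing state with reward $0$, and $k-1$ neutral absorbing states with reward $1/2$. The remaining $S_0=S-k-1$ states are decision states, also with reward $1/2$.

At a decision state, a latent with $x=x(z)$ has transition probabilities
$$
P(\text{good})=\frac{1+x_1+h(x)}{4H},\quad
P(\text{bad})=\frac{1+x_1-h(x)}{4H},\quad
P(\text{neutral }j)=\frac{x_j}{2H}\ \ (2\le j\le k). \tag{4}
$$
With the remaining probability, the state does not change.

In the base instance $\mathcal M_0$, we take $h=0$ at every state. For a decision state $s$ and a reachable cell $i$ with center $c_i$, the instance $\mathcal M_{s,i}$ differs only at $s$, where
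$$
h(x)=(\delta-\theta\|x-c_i\|_\infty)_+ .
$$

**Step 3: the side information does not depend on the instance.** Use Lemma 1a and the identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$. At a decision state,
$$
D_s=\frac\gamma4\Big(\max\{|\Delta x_1|,|\Delta h|\}+\sum_{j\ge2}|\Delta x_j|+\Big|\sum_j\Delta x_j\Big|\Big).
$$
Since $|\Delta h|\le\min\{\delta,\theta\|\Delta x\|_\infty\}$, we have $D_s\le\|\Delta x\|_1\le L\|\Delta z\|_2$.

Let $\hat D_s$ be the pseudometric of $\mathcal M_0$. If $k=1$, then $|\Delta h|\le|\Delta x_1|$, so **$D_s=\hat D_s$ in every instance**. In general,
$$
0\le D_s-\hat D_s\le\tfrac\gamma4|\Delta h|\le\min\{\theta\hat D_s,\ 6\varepsilon/H\}.
$$
Thus $\hat D$ is admissible side information for all the instances.

**Step 4: a good policy must find the cell.** Fix a stationary policy. Let $\bar h$ and $\bar x$ be the means of $h(x)$ and $\sum_jx_j$ under its action law at $s$. Since $\bar x\in[0,1]$, solving the Bellman equation gives
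$$
V^\pi(s)-\frac H2=\frac{\gamma H\bar h}{4+2\gamma(1+\bar x)}\in\Big[\frac{H\bar h}{12},\frac{H\bar h}6\Big]. \tag{5}
$$
In $\mathcal M_{s,i}$, the center $c_i$ therefore gains at least $H\delta/12=2\varepsilon$. An $\varepsilon$-optimal policy must have $H\bar h/6\ge\varepsilon$, that is, $\bar h\ge\delta/4$. It must then put mass at least $1/4$ on cell $i$ at state $s$.

The center is also globally optimal. Moving a distance $t\le\delta/\theta$ from it in $\ell_\infty$ multiplies the numerator in (5) by $1-\theta t/\delta\le1-2kt$. It multiplies the denominator by at least $1-kt/2$. Hence the support gap is zero. In $\mathcal M_0$ every action is optimal.

**Step 5: change of measure.** Let $F_{s,i}$ be the event that the learner returns a policy with mass at least $1/4$ on cell $i$ at $s$. Correctness gives $\mathbb P_{s,i}(F_{s,i})\ge3/4$. The cells are disjoint, so $\sum_i\mathbb P_0(F_{s,i})\le4$. Since $K\ge16$, for each $s$ at least $K/2$ reachable cells satisfy $\mathbb P_0(F_{s,i})\le1/2$. Fix such a cell.

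The two instances differ only on calls at $s$ in cell $i$. Let $N_{s,i}$ count these calls. With $p=(1+x_1)/(4H)$ and $\tau=h/(1+x_1)\le1/2$, one such call has divergence
$$
-p\log(1-\tau^2)\le2p\tau^2\le\frac{\delta^2}{2H}.
$$
Apply the chain rule for relative entropy and Pinsker's inequality to the transcript truncated after $n$ calls, and let $n\to\infty$. This gives
$$
\frac{\delta^2}{2H}\,\mathbb E_0N_{s,i}\ge2\Big(\frac14\Big)^2,
\qquad\text{so}\qquad
\mathbb E_0N_{s,i}\ge\frac{H^3}{2304\,\varepsilon^2}.
$$
Summing over at least $S_0K/2$ pairs $(s,i)$ proves parts *a* and *b*.

**Proof of part *c*.** Take $k=d$ and $\theta=1$ in Step 1. Use no neutral states, so that $S_0=S-2$. Replace (4) by
$$
P(\text{good})=\frac{1+h(x)}{4H},\qquad P(\text{bad})=\frac{1-h(x)}{4H}.
$$
Now $D_s=\gamma|\Delta h|/4\le L\|\Delta z\|_2$. The behaviors at each state embed isometrically in an interval of length $6\varepsilon/H$, so $A_\rho(\varepsilon/(2H))\le12$. Steps 4 and 5 apply with $\bar x$ and $x_1$ replaced by zero. ∎

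## Appendix C. Approximate Distances

Errors in $D$ can accumulate in the quadratic form $\mathcal E$. We therefore use direct trilateration here, and count the landmarks by a rank argument.

### C.1 Technical lemma

We use Dirichlet's theorem in the following form. For real numbers $\xi_1,\dots,\xi_n$ and an integer $Q\ge1$, there is an integer $1\le q\le Q^n$ such that every $q\xi_j$ is within $1/Q$ of an integer.

**Lemma 4 (Trilateration in $\ell_1$).** *Let $B=(8m)^{2m}$, let $u>0$, and let $y_t,p_t\in\mathbb R^m$ for $t\in[n]$. Suppose that, in each coordinate, the $y_t$ lie in a union of $k$ intervals of length $u$. Suppose also that for every $t$,*
$$
\|p_t-y_t\|_1\ge u,\qquad
\big|\,\|p_t-y_i\|_1-\|y_t-y_i\|_1\big|\le\frac u{4B}\quad\text{for all }i<t .
$$
*Then $n\le2mkB^2$.*

*Proof.* Rescale so that $u=1$. For each $t$, apply Dirichlet's theorem with $Q=8m$ to the $2m$ coordinates of $(y_t,p_t)$. This gives $q_t\le B$ and $Y_t,P_t\in\mathbb Z^m$ with
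$$
\|Y_t-q_ty_t\|_1\le\tfrac18,\qquad\|P_t-q_tp_t\|_1\le\tfrac18 .
$$
Fix $q$. On the indices with $q_t=q$, form the integer matrix
$$
F_{ti}=\|P_t-Y_i\|_1-\|Y_t-Y_i\|_1 .
$$
For $i<t$, we have $|F_{ti}|\le q/(4B)+4/8<1$, so $F_{ti}=0$. On the diagonal, $F_{tt}\ge q-1/4>0$. Thus $F$ is triangular and has full rank.

On the other hand, $F=\sum_{j=1}^mF^{(j)}$, where
$$
F^{(j)}_{ti}=|P_{t,j}-Y_{i,j}|-|Y_{t,j}-Y_{i,j}| .
$$
Column $i$ of $F^{(j)}$ depends only on the integer $Y_{i,j}$, which takes at most $k(q+1)\le2kB$ values. Hence $\operatorname{rank}F\le2mkB$. Summing over the $B$ possible values of $q$ proves the claim. ∎

### C.2 Proof of Theorem 3

Use the Euclidean nets of Appendix A.2. It again suffices to prove (2). Put
$$
u=\frac\varepsilon{8H},\qquad\xi=\frac u{20B}=\frac{c_S\,\varepsilon}H .
$$
A measurement of $z$ now returns its empirical behavior vector $y$. Call it valid if $\|y-\phi(z)\|_1\le\xi$.

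**Step 1: the procedure.** Work at one state. Given landmarks $(z_i,y_i)$, let $\mathcal F(z)$ be the set of behavior vectors $p$, each formed from a reward in $[0,1]$ and a probability vector, such that
$$
\big|\,\|p-y_i\|_1-\hat D(z,z_i)\big|\le2\xi\quad\text{for all }i .
$$
While some $\mathcal F(z)$ has $\ell_1$ diameter greater than $2u$, measure $z$ and add it as a landmark. If all measurements are valid, then $\phi(z)\in\mathcal F(z)$ at all times.

**Step 2: the number of landmarks.** Assume validity, and consider the $t$-th landmark $(z_t,y_t)$. Just before it was added, $\mathcal F(z_t)$ had diameter greater than $2u$. It therefore contained a point $p_t$ with $\|p_t-y_t\|_1\ge u$.

For $i<t$, the distance $\|p_t-y_i\|_1$ is within $2\xi$ of $\hat D(z_t,z_i)$, and $\|y_t-y_i\|_1$ is within $3\xi$ of it. These two distances differ by at most $5\xi=u/(4B)$.

By Lemma 1b, each coordinate of the $y_t$ lies in at most $2W$ intervals of length $8u+2\xi\le9u$. Lemma 4 applies with $k\le18W$. Over all states there are therefore at most $J=\lfloor36SmWB^2\rfloor$ measurements. The learner stops if another is requested. This cannot happen after $J$ valid measurements, since one more valid answer would contradict the bound.

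**Step 3: samples and accuracy.** Each coordinate lies in $[0,H/2]$. By Hoeffding's inequality, $O\big((mH/\xi)^2\log(2mJ/\alpha)\big)$ fresh calls make a measurement valid with conditional probability at least $1-\alpha/J$. Multiplying by $J$ gives the stated number of calls.

At termination, choose the estimated behavior of each $z$ from $\mathcal F(z)$. It is within $2u$ of $\phi(z)$. The computation in Lemma 1a shows that $|\hat Q_V-Q_V|\le2u$ for all $V\in[0,H]^S$. By contraction, $\|\hat V^\pi-V^\pi\|_\infty\le2uH=\varepsilon/4$. ∎

## Appendix D. Interpretation and Novelty

**Borrowed tools.** The Hilbert embedding (1) is classical. Selecting points by their distance from a span follows Engel et al. (2004), and counting them by a determinant follows the kernel-bandit literature (Srinivas et al., 2010). The lower bounds combine hidden bumps (Kleinberg, 2004), exit probabilities of order $1/H$ (Azar et al., 2013), and adaptive change of measure (Kaufmann et al., 2016). Making approximate linear relations exact by Diophantine rounding is in the spirit of Frank and Tardos (1987).

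**New steps.** Lemmas 2 and 4 show that the number of landmarks needed to locate a subset of $\ell_1^m$ is controlled by the covering numbers of its one-dimensional projections, not by its packing number. Lemma 2 achieves this with polynomial constants, by turning noisy readings into exact labels. Lemma 4 achieves it with distance errors proportional to the target accuracy. Theorem 2a supplies the converse: along a monotone curve of behaviors, a better action can be hidden without changing any Bellman distance.
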